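# Which Exact Answers Does Differential Privacy Survive? A Dichotomy for Presburger Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data curators often publish a few statistics exactly and protect everything else with differential privacy. Kifer and Machanavajjhala observed that exact answers correlate the records, so that later noisy answers can disclose more than their privacy parameter suggests. We study when this effect stays bounded as the database grows. We consider tables with a fixed number of cells, and attackers who initially regard households of bounded size as independent.

First, we prove a dichotomy for all exact queries definable in Presburger arithmetic, including counts, medians, maxima, rankings and rounding. Suppose the tables consistent with each answer are the integer points of a polyhedron with some affine lattices removed, where the normals and the lattice directions come from one finite list. Then every $\epsilon$-differentially private algorithm changes the attacker's odds about a record by a further factor of at most $e^{C\epsilon}$, with $C$ independent of the prior and the database size. For every other Presburger query there is no free lunch. For some household size, prior and answer, estimating one cell to within a small constant fraction of the database size reveals a bit that was uniform given the exact answer. It is decidable which case holds.

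We then remove the definability assumption for queries with finitely many possible answers. Such a query can be answered exactly on two tables with bounded effect if and only if it has the same polyhedral form.

**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical Databases; K.4.1 [Computers and Society]: Privacy

**General Terms:** Security, Theory

## 1. INTRODUCTION

Differential privacy is rarely the only channel through which a database reaches the public. Population totals, election winners and rounded tables are often published without noise, and the curator needs to know what the privacy guarantee is worth afterwards.

We use the following model. Each person falls in one of $d$ cells. A database $X=(X_1,\dots,X_n)$ has one record per household, and $X_i$ ranges over a finite set. A record $s$ may hold arbitrary attributes. It contributes a vector $\tau(s)\in\mathbb N^d$ of cell counts with $|\tau(s)|_1\le h$. The case $h=1$ describes individuals, and $\tau(s)=0$ describes non-participation. The *table* is $T(X)=\sum_i\tau(X_i)$. A *release* is a function $F$ on $\mathbb N^d$, and the curator publishes $F(T(X))$ exactly.

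DEFINITION 1.1. (Differential Privacy [6]). *An algorithm $\mathcal A$ is $\epsilon$-differentially private if changing one record multiplies the probability of each set of outputs by at most $e^\epsilon$.*

DEFINITION 1.2. (Amplification). *$K_F(n,h)$ is the least $K\ge 0$ such that*
$$P(\mathcal A(X)\in U\mid F=b,\,X_i=s)\le e^{K\epsilon}\,P(\mathcal A(X)\in U\mid F=b,\,X_i=s')$$
*for all record sets as above, all priors making $X_1,\dots,X_n$ independent, all $\epsilon>0$, all $\epsilon$-differentially private $\mathcal A$, and all $U,b,i,s,s'$ for which both conditions have positive probability. The release is* safe *if $\sup_nK_F(n,h)<\infty$ for every $h$.*

This is the Pufferfish guarantee [16] for an attacker who has seen the exact answer. It measures *additional* disclosure, so a safe release may still be revealing by itself. If nothing is released the amplification is 1. It never exceeds $n$, because no two databases differ in more than $n$ records.

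Kifer and Machanavajjhala [15] showed that differential privacy can interact badly with deterministic statistics, and they proposed recalibrating the noise to *induced neighbors*. Their work raises the question of which deterministic statistics are safe. The answer does not follow the apparent complexity of the query:

- The median is safe, but the number of distinct values is not.
- The identity of the largest cell is safe, but its size alone is not.
- Two election results are safe, but their disjunction is not.

We explain these examples by a classification. Specifically, we (1) characterize the safe releases among those definable in Presburger arithmetic, (2) show that all other such releases have amplification linear in $n$ for some $h$, (3) show that the distinction is decidable, (4) extend the characterization to arbitrary finite-valued releases applied to two tables, and (5) show that sensitivity under induced neighbors does not detect it.

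Our results are asymptotic and worst-case. The constants depend on $F$ and $h$ and may be large, and the attacks may use answers that the attacker's prior considers unlikely.

Section 2 states the dichotomy and gives examples. Section 3 proves its positive half and Section 4 its negative half. Section 5 treats releases that are not assumed to be definable. Earlier work is discussed in Section 6.

## 2. ANALYSIS OF EXACT RELEASES

### 2.1 Punctured Polyhedra

An *answer set* of $F$ is a nonempty set $\Omega=F^{-1}(b)$. A *form* is a linear function with integer coefficients. We write $|\cdot|$ for the Euclidean norm.

DEFINITION 2.1. (Polyhedral Release). *A* template *on $\mathbb Z^d$ is a finite list of forms $\ell_1,\dots,\ell_p$ and a finite list of subgroups $\Lambda_1,\dots,\Lambda_r$ of $\mathbb Z^d$, with repetitions allowed. A* punctured polyhedron *with this template is a set*
$$\{x\in\mathbb Z^d:\ell_j(x)\le\beta_j\text{ for all }j\}\ \setminus\ \bigcup_{j\in J}(c_j+\Lambda_j),$$
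*where $\beta_j\in\mathbb Z\cup\{\infty\}$, $c_j\in\mathbb Z^d$ and $J\subseteq\{1,\dots,r\}$. A release is* polyhedral *if all its answer sets are punctured polyhedra with one template.*

Punctured polyhedra are closed under finite intersections and under preimages by integer affine maps. The new template depends only on the old templates and the linear part of the map. In particular, finitely many polyhedral releases together form a polyhedral release.

### 2.2 The Dichotomy Theorem

A release $F:\mathbb N^d\to\mathbb Z^p$ is *Presburger* if its graph is first-order definable in $(\mathbb Z,+,\le)$. We use three classical facts [11, 14].

- Presburger sentences are decidable.
- Every formula is equivalent to a Boolean combination of linear inequalities and congruences.
- Every definable subset of $\mathbb N^k$ is a finite union of *linear sets* $x_0+\mathbb Nv_1+\dots+\mathbb Nv_r$, with $x_0,v_i\in\mathbb N^k$ and the $v_i$ linearly independent.

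THEOREM 2.1 (DICHOTOMY). *Let $F$ be a Presburger release.*

1. *If $F$ is polyhedral, then it is safe.*
2. *Otherwise there are $h$ and $\gamma>0$ such that $K_F(n,h)\ge\gamma n$ for all large $n$. Moreover, for each such $n$ and each $\eta>0$, there are an independent prior, an answer $b$ and a cell with the following property. Given $b$, Bob's record is uniform on two values. If an algorithm estimates that cell to within $\gamma n$ with probability at least $1-\alpha$ on every database consistent with $b$, then an attacker who sees $b$ and its output guesses Bob's record with probability at least $1-\alpha-\eta$.*

*Given a formula for $F$, it is decidable which case holds.*

The second case applies to every accurate algorithm, so no change of privacy definition avoids it.

EXAMPLE 2.1. *The following releases are polyhedral, with ties broken in a fixed order: linear queries, their rounded values and their residues; threshold tests; quantiles of an ordered attribute; the list of the $k$ largest cells; and the table with all counts between 1 and 4 suppressed. In each case an answer asserts a conjunction of linear inequalities and congruences.*

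An unsafe Presburger release can always be made safe by publishing slightly *more*.

COROLLARY 2.2. *Every Presburger release becomes safe when a fixed number of suitable exact bits is appended to it.*

PROOF. Take a quantifier-free formula $\varphi(x,b)$ for the graph of $F$, and append the truth values of its inequalities at $(x,F(x))$. Each new answer set is a polyhedron intersected with a union of residue classes to a fixed modulus. □

### 2.3 Induced Neighbors vs. Amplification

In [15], two tables with the same answer are induced neighbors if no nonempty proper subset of the unit additions and deletions between them leads to a table with that answer. Noise is then scaled to the largest change of a query between induced neighbors.

EXAMPLE 2.2. *Two districts vote on a measure, with yes-counts $y_1,y_2$ and no-counts $z_1,z_2$. The curator announces whether it passed somewhere, that is, whether $y_1>z_1$ or $y_2>z_2$.*

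*Take two tables with a positive answer. If some move between them raises a margin $y_j-z_j$, that move alone preserves the answer. If all moves lower a margin, any single move preserves it, since all of them together do. The negative answer is symmetric. Induced neighbors are therefore one move apart, and Laplace$(1/\epsilon)$ noise on a cell is permitted.*

*Now let Bob be the only potential voter in the first district. In the second, $N-1$ people are known to vote no, and each of $N$ others votes yes with very small probability and otherwise abstains. The answer is positive. If Bob abstained, then $y_2=N$. If he voted yes, then almost certainly $y_2=0$. The noisy value of $y_2$ reveals which.*

## 3. POLYHEDRAL RELEASES

In this section we show that, after a polyhedral release, a change in Bob's record can be absorbed by boundedly many other records. We first treat uniform distributions on lattice points and then reduce arbitrary independent priors to them.

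### 3.1 Parallel Slices

LEMMA 3.1. *Let $Q=\{y\in\mathbb R^m:\ell_j(y)\le\beta_j,\ 1\le j\le p\}$ be nonempty, with all $\ell_j\ne0$, all $\beta_j$ finite, and finite inradius $\rho$. Then some $\ell_j$ varies by at most $p|\ell_j|\rho$ on $Q$.*

PROOF. The inradius is the maximum of $\rho$ subject to $\ell_j(y)+\rho|\ell_j|\le\beta_j$. By duality there are $\lambda_j\ge0$ with $\sum\lambda_j\ell_j=0$, $\sum\lambda_j|\ell_j|=1$ and $\sum\lambda_j\beta_j=\rho$. Thus $\sum\lambda_j(\beta_j-\ell_j(y))=\rho$, and every term is nonnegative on $Q$. Choose $j$ with $\lambda_j|\ell_j|\ge1/p$. □

LEMMA 3.2. *Fix a template on $\mathbb Z^k$, a subgroup $\Gamma\subseteq\mathbb Z^k$ and $\Delta\ge0$. There is a constant $C$ with the following property. Let $\Omega$ be a punctured polyhedron with this template whose inequalities define a bounded set, and let $u,u'\in\mathbb Z^k$ satisfy $|u-u'|\le\Delta$. If $\Omega\cap(u+\Gamma)$ and $\Omega\cap(u'+\Gamma)$ are nonempty, then their uniform distributions have a coupling in which the two points are always within distance $C$.*

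PROOF. We use induction on the rank $m$ of $\Gamma$. The case $m=0$ is trivial. Constants below depend only on the template, $\Gamma$ and $\Delta$.

*A common polytope.* Translate the slices by $-u$ and $-u'$ and identify $\Gamma$ with $\mathbb Z^m$, obtaining sets $S,S'\subseteq\mathbb Z^m$. Discard inequalities whose bound is infinite or whose form vanishes on $\Gamma$; they hold throughout, since the slices are nonempty. The two remaining systems have the same forms, and their bounds differ by $O(1)$. Taking the larger bound for each form gives a polytope $Q\supseteq S\cup S'$.

Each removed coset meets $u+\Gamma$ in the empty set or in a coset of $\Lambda_j\cap\Gamma$. In $\mathbb Z^m$, such a coset either has finite index or lies in a hyperplane. Let $E$ be the complement of the finite-index cosets. It is periodic modulo a fixed integer $M$, and its density $\delta$ is positive because $S\subseteq E$. The set $S$ agrees with $E\cap Q$ except within distance $O(1)$ of $O(1)$ hyperplanes. The same holds for $S'$, with a possibly different density.

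*Reduction to one form.* Let $\rho$ be the inradius of $Q$. By Lemma 3.1, one of its forms $\ell$ has range of length $w=O(\rho)$ on $Q$. It suffices to couple uniform points $Y\in S$ and $Y'\in S'$ so that $|\ell(Y)-\ell(Y')|=O(1)$. Indeed, each point, given its own value of $\ell$, is uniform on a slice along $\Gamma\cap\ker\ell$. These two slices have base points at distance $O(1)$, so induction couples them. If $w$ is bounded by a constant, any coupling will do. We therefore assume that $w$ is large.

*Counting.* Put $f=\ell-\min_Q\ell$, $Q_t=Q\cap\{f\le t\}$ and $V(t)=\operatorname{vol}Q_t$. Shrinking $Q$ by the factor $t/w$ toward a minimizer of $f$ shows that $Q_t$ contains a ball of radius $\rho t/w\ge ct$.

Suppose a convex body $B$ contains a ball of radius $s\ge R$ about the origin. The $R$-neighborhood of its boundary lies between $(1-R/s)B$ and $(1+R/s)B$. Also, every hyperplane section of $B$ has area at most $m\operatorname{vol}(B)/s$, since it is the base of a cone in $B$ of height at least $s$.

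Now tile space by cubes of side $M$. By these two facts, the cubes that meet $Q_t$ and come within $O(1)$ of its boundary or of an exceptional hyperplane have total volume $O(V(t)/t)$. Every other cube meeting $Q_t$ lies inside it and contains exactly $\delta M^m$ points of $S$. Hence $|S\cap Q_t|=\delta V(t)(1+O(1/t))$. Dividing by the case $t=w$ cancels $\delta$. So there are constants $\kappa$ and $t_0\ge2\kappa$ such that
$$P(f(Y)\le t),\ \ P(f(Y')\le t)\ \in\ \Big[1-\frac\kappa t,\ 1+\frac\kappa t\Big]\frac{V(t)}{V(w)}\qquad(t_0\le t\le w).\tag{1}$$

*Comparing quantiles.* If $t_1\le t_2\le3w/4$, shrinking toward a maximizer of $f$ maps the section of $Q$ at $t_1$ into the section at $t_2$, with ratio at least $1/4$. Therefore
$$V(t+C_1)\ge\big(1+4^{1-m}C_1/t\big)V(t)\qquad(0<t\le w/2,\ C_1\le w/4).$$
Take $C_1=4^m\kappa$. For $t\ge2\kappa$ we have $(1-\kappa/t)(1+4\kappa/t)\ge1+\kappa/t$. With $C_2=C_1+t_0$, (1) now gives
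$$P(f(Y)\le t)\le P(f(Y')\le t+C_2)\qquad(0\le t\le w/2),$$
where values $t<t_0$ are first raised to $t_0$. After enlarging $C_2$, the same holds with $Y$ and $Y'$ exchanged, and with $w-f$ in place of $f$.

Couple $f(Y)$ and $f(Y')$ by their quantiles. Either the smaller value is at most $w/2$ or the larger is at least $w/2$. The inequalities for $f$ in the first case, and for $w-f$ in the second, show that the values differ by at most $C_2$. □

### 3.2 Arbitrary Independent Priors

THEOREM 3.3 (COUPLING). *For every polyhedral release and every $h$ there is a constant $C$ such that, for every $n$ and every independent prior, the distributions of $X$ given $(F=b,X_i=s)$ and given $(F=b,X_i=s')$ can be coupled to differ in at most $C$ records, whenever both are defined. In particular, the release is safe.*

PROOF. Let $i=1$ and $\Omega=F^{-1}(b)$. Draw $X$ and $X'$ independently from the two distributions, and condition on the unordered pairs $\{X_j,X'_j\}=\{u_j^0,u_j^1\}$ for $j>1$. It suffices to couple the resulting conditional distributions of $X$ and $X'$, since averaging over the pairs restores the marginals.

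When $u_j^0\ne u_j^1$, call $\tau(u_j^1)-\tau(u_j^0)$ the *type* of $j$. Let $A$ be the matrix whose columns are all vectors $a\in\{-h,\dots,h\}^d$. Let $\nu_a$ be the number of households of type $a$, and let $c=\sum_{j>1}\tau(u_j^0)$. Let $k_a$ count the households of type $a$ with $X_j=u_j^1$. The corresponding count for $X'$ is $k'_a=\nu_a-k_a$.

Every way of distributing the pairs between $X$ and $X'$ has the same prior weight. Hence $k$ has probability proportional to $\prod_a\binom{\nu_a}{k_a}$ on
$$Z(s,s')=\{k:\ \tau(s)+c+Ak\in\Omega,\ \ \tau(s')+c+A(\nu-k)\in\Omega\}.$$
The vector $k'$ has the same weights on $Z(s',s)$. Given its counts, each database is uniform among the assignments with those counts.

Binomial coefficients are symmetric and unimodal. Their product is therefore a nonnegative combination of indicators of boxes $B$ that are invariant under $k\mapsto\nu-k$. This reflection maps $B\cap Z(s,s')$ onto $B\cap Z(s',s)$. So $k$ and $k'$ are mixtures, *with the same mixing weights*, of the uniform distributions on these two sets.

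The two sets are the slices at $v=0$ and $v=\tau(s')-\tau(s)$ of
$$\big\{(k,v)\in B\times\{-h,\dots,h\}^d:\ \tau(s)+v+c+Ak\in\Omega,\ \ \tau(s')-v+c+A(\nu-k)\in\Omega\big\}.$$
This is a bounded punctured polyhedron whose template depends only on $F$ and $h$. Lemma 3.2 thus gives a new coupling of $k$ and $k'$ with $|k-k'|_1=O(1)$.

Order the households of each type uniformly at random. Assign $u_j^1$ to the first $k_a$ of them in one database and to the first $k'_a$ in the other, and assign $u_j^0$ to the rest. The databases have the required distributions and differ in at most $1+|k-k'|_1$ records.

For each coupled pair, the output probabilities of an $\epsilon$-differentially private algorithm differ by a factor of at most $e^{C\epsilon}$. Averaging gives $K_F(n,h)\le C$. □

The coupling does not depend on the algorithm, so it transfers other group privacy guarantees too. For example, $(\epsilon,\delta)$-differential privacy gives the inequality of Definition 1.2 with factor $e^{C\epsilon}$ and additive term $Ce^{C\epsilon}\delta$.

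## 4. NON-POLYHEDRAL RELEASES

In this section we isolate a combinatorial form of plausible deniability. Its failure yields an attack. For Presburger releases, its validity forces the polyhedral form.

### 4.1 An Attack

DEFINITION 4.1. (Deniability). *Let $x$ and $y=x+w_0+\dots+w_N$ be tables with the same answer, where the* bundles *$w_i\in\mathbb Z^d$ lie in one closed orthant and $|w_i|_1\le h$. A set $I\subseteq\{0,\dots,N\}$ is an* alibi *if $0\in I$ and $x+\sum_{i\in I}w_i$ also has that answer. A release is $h$-*deniable *if there is a constant $C$ such that every such configuration has an alibi of size at most $C$. It is* deniable *if it is $h$-deniable for all $h$.*

Here $w_0$ is Bob's change, and an alibi is a coalition that conceals it. Call a configuration a *chain of length $N$* if its only alibi is the full set. Passing to a minimal alibi shows that a release that is not $h$-deniable has arbitrarily long chains. If $N\ge1$, no bundle in a chain is zero.

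LEMMA 4.1. *Take a chain of length $N\ge1$ from $x$ to $y$, any $n\ge|x|_1+N+1$ and any $\eta\in(0,1)$. There are an independent prior and databases $D,D'$, with tables $x,y$ and differing in $N+1$ records, such that the following holds given the answer $F(x)$. Bob's record is uniform on two values. Given the first, $X=D$ with probability at least $1-\eta$. Given the second, $X=D'$.*

*Consequently $K_F(n,h)\ge N+1$, and every safe release is deniable.*

PROOF. Use known records for the coordinatewise minimum of $x$ and $y$, and pad with empty records. Write $w_i=w_i^+-w_i^-$ in positive and negative parts. Household $i\in\{0,\dots,N\}$ contributes $w_i^+$ if it *moves* and $w_i^-$ otherwise. If exactly the households in $I$ move, the table is $x+\sum_{i\in I}w_i$.

Bob is household 0. The others move with probability $\eta/N$ each. If Bob moves, the answer forces everyone to move. If he does not, then nobody moves with conditional probability at least $1-\eta$. Both cases are possible, so we can choose Bob's prior to make them equally likely given the answer.

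Finally, let $\mathcal A$ add Laplace$(1/\epsilon)$ noise to the number of records in which $X$ differs from $D$. An output of at least $N+1$ is $e^{(N+1)\epsilon}$ times more likely under $D'$ than under $D$. Let $\eta\to0$. □

EXAMPLE 4.1. *With two cells, the following are chains with $h=1$, so these releases have linear amplification even for independent individuals.*

| Release | $x$ | $w_0$ | $w_1=\dots=w_N$ |
|---|---|---|---|
| Number of nonempty cells | $(N,0)$ | $(0,1)$ | $(-1,0)$ |
| Largest cell count | $(N,0)$ | $(-1,0)$ | $(0,1)$ |
| Smallest cell count | $(N,2N)$ | $(1,0)$ | $(0,-1)$ |

### 4.2 The Geometry of Deniability

Let $\mathcal F$ be a finite family of forms that includes the coordinates. A vector $w$ *conforms* to $v$ if, for each $\ell\in\mathcal F$, the value $\ell(w)$ is zero or has the sign of $\ell(v)$. The vectors conforming to $v$ form one of finitely many rational polyhedral cones, each inside an orthant. By Gordan's lemma, the integer points of such a cone form a finitely generated monoid. So every integer vector is a sum of conforming integer *pieces* of size bounded in terms of $\mathcal F$.

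LEMMA 4.2. *Let $F$ be deniable, and let $x,y$ lie in an answer set $\Omega$. The following hold with constants independent of $x$, $y$ and $\Omega$.*

1. *Fix a form $\ell$. If $\ell(x)\le t\le\ell(y)$, then some $x'\in\Omega$ has $\ell(x')\ge t$ and $|x'-x|=O(t-\ell(x)+1)$.*
2. *Fix $\delta>0$. Every point of the segment $[x,y]$ is within $\delta|y-x|+O(1)$ of $\Omega$.*
3. *Fix a finite family $\mathcal L_0$ of forms, a modulus $M$ and a bound $\Delta$. If $|\ell(y-x)|\le\Delta$ for all $\ell\in\mathcal L_0$, then some $x'\in\Omega$ satisfies $|x'-x|=O(1)$, $x'\equiv y\pmod M$, and $\ell(x')=\ell(y)$ for all $\ell\in\mathcal L_0$.*

PROOF. Each part decomposes $y-x$ into pieces for a suitable $\mathcal F$.

(1) Include $\ell$ in $\mathcal F$. If $\ell(x)<\ell(y)$, let $w_0$ be a piece with $\ell(w_0)>0$. A bounded alibi raises $\ell$ by at least 1 and moves a distance $O(1)$. Repeat until $\ell\ge t$.

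(2) Include all forms with coefficients up to a large enough bound, so that a nonzero vector conforming to $y-x$ makes an angle of at most $\delta$ with it. Repeatedly apply a bounded alibi to the unused pieces. This gives a path $x=x_0,x_1,\dots,y$ in $\Omega$ with bounded steps, along which $x_j-x$ conforms to $y-x$. For $z\in[x,y]$, take the first $j$ with $|x_j-x|\ge|z-x|$. Then $|x_j-z|\le\delta|z-x|+O(1)$.

(3) Include $\mathcal L_0$. All but at most $\Delta|\mathcal L_0|$ pieces are annihilated by every form of $\mathcal L_0$. Group the annihilated pieces into bundles of $M$ identical pieces. Merge all $O(1)$ remaining pieces into $w_0$. A bounded alibi gives $x'$, because $y-x'$ is a sum of the grouped bundles. □

Let $\mathcal L=-\mathcal L$ be a finite family of nonzero forms that includes the coordinates. An *$\mathcal L$-polyhedron* is an intersection of half-spaces $\{\ell\le\beta\}$ with $\ell\in\mathcal L$. Write
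$$P(\Omega)=\{z\in\mathbb R^d:\ \ell(z)\le\sup\nolimits_\Omega\ell\ \text{ for all }\ell\in\mathcal L\}.$$

LEMMA 4.3. *Let $F$ be deniable, and assume one of the following.*

- *(a) For a fixed $M$, every answer set is a union of $O(1)$ sets $Q\cap(c+M\mathbb Z^d)$, where $Q$ is an $\mathcal L$-polyhedron and $c\in\mathbb Z^d$.*
- *(b) For every answer set $\Omega$ and bounded axis-parallel box $B$, the convex hull of $\Omega\cap B$ is an $\mathcal L$-polyhedron.*

*Then every point of $P(\Omega)$ is within $O(1)$ of $\Omega$, uniformly over all answer sets.*

PROOF. Otherwise there are answer sets $\Omega_k$ and points $z_k\in P(\Omega_k)$ with $r_k=\operatorname{dist}(z_k,\Omega_k)\to\infty$. Pass to a subsequence along which the sets $(\Omega_k-z_k)/r_k$ converge to a closed set $G$ in the sense of Kuratowski. That is, every point of $G$ is a limit of points of these sets, and every subsequential limit lies in $G$.

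Then $\operatorname{dist}(0,G)=1$, and $G$ is convex by Lemma 4.2(2). For each $\ell\in\mathcal L$, some point of $\Omega_k$ has $\ell\ge\ell(z_k)$, because a finite supremum of integers is attained. By Lemma 4.2(1), applied from the point of $\Omega_k$ nearest to $z_k$, there is such a point within $Cr_k$ of $z_k$, for a constant $C$. In particular, every $\ell\in\mathcal L$ takes a nonnegative value on $G$. We obtain a contradiction by showing $0\in G$.

Under (b), let $B_k$ be the cube of half-side $Cr_k$ about $z_k$. Every inequality $\ell\le\beta$ with $\ell\in\mathcal L$ that holds on $\Omega_k\cap B_k$ also holds at $z_k$. So $z_k$ is a convex combination of $d+1$ points of $\Omega_k\cap B_k$. Taking limits gives $0\in\operatorname{conv}G=G$.

Under (a), suppose $y\in Q\cap(c+M\mathbb Z^d)$ and $z\in Q$. Write $z-y$ as a nonnegative combination of the generators of its cone for $\mathcal F=\mathcal L$, and round the coefficients down to multiples of $M$. Adding the result to $y$ gives a point of $Q\cap(c+M\mathbb Z^d)$ within $O(1)$ of $z$. Along a further subsequence, $G$ is therefore a finite union of limits of nonempty $\mathcal L$-polyhedra.

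Each nonempty limit is again an $\mathcal L$-polyhedron. To see this, let the right-hand sides converge in $[-\infty,\infty]$ and use Hoffman's bound [13]: the distance to a nonempty $\mathcal L$-polyhedron is at most a constant, depending only on $\mathcal L$, times the largest violation of its inequalities.

Since $G$ is convex, it is a polyhedron, and it is the union of those limit polyhedra that have dimension $\dim G$. They share its affine hull, and every facet of $G$ contains a facet of one of them. So $G$ is an $\mathcal L$-polyhedron. All its right-hand sides are nonnegative, and hence $0\in G$. □

### 4.3 The Normal Form

THEOREM 4.4. *Every deniable Presburger release is polyhedral.*

PROOF. Eliminate quantifiers from the graph of $F$. This gives a family $\mathcal L$ and a modulus $M$ with the following property. For each answer set $\Omega$, each $\ell\in\mathcal L$ has $O(1)$ integer *thresholds* $\theta$, and membership of $x\in\mathbb Z^d$ in $\Omega$ depends only on $x\bmod M$ and on the truth values of the inequalities $\ell(x)\le\theta$. Thus Lemma 4.3(a) applies.

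Let $R$ be a constant chosen below. For $z\in\mathbb Z^d$, let $\mathcal L_z$ consist of the forms whose value at $z$ is within $R$ of one of their thresholds. Put
$$\Lambda(z)=\{y\in z+M\mathbb Z^d:\ \ell(y)=\ell(z)\text{ for all }\ell\in\mathcal L_z\}.$$
We claim that if $z\in P(\Omega)\cap\mathbb Z^d$ and $\Lambda(z)$ contains some $y\in\Omega$, then $z\in\Omega$.

By Lemma 4.3, some $x\in\Omega$ is within $O(1)$ of $z$. For $\ell\in\mathcal L_z$ we have $\ell(y-x)=\ell(z-x)=O(1)$. Lemma 4.2(3) then gives $x'\in\Omega\cap\Lambda(z)$ with $|x'-z|\le C$. Since $\mathcal L$ has finitely many subsets, $C$ can be chosen independently of $R$. Take $R>C\max_{\ell\in\mathcal L}|\ell|$.

The forms in $\mathcal L_z$ agree at $z$ and $x'$, and no other form crosses a threshold between these points. The points are also congruent modulo $M$. So $z\in\Omega$, as claimed.

It follows that
$$\Omega=\big(P(\Omega)\cap\mathbb Z^d\big)\ \setminus\bigcup_{z\in(P(\Omega)\cap\mathbb Z^d)\setminus\Omega}\Lambda(z).$$
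The set $\Lambda(z)$ is determined by $z\bmod M$, by $\mathcal L_z$, and by the values of the forms of $\mathcal L_z$ at $z$. Each of these has $O(1)$ possibilities. So boundedly many distinct sets are removed, and each is a coset of one of finitely many fixed subgroups. □

### 4.4 Completing the Dichotomy

PROOF OF THEOREM 2.1. Part 1 follows from Theorem 3.3. Suppose $F$ is not polyhedral. By Theorem 4.4, it has arbitrarily long chains for some fixed $h$.

There are finitely many possible bundles, so a configuration is described by $x$, $w_0$ and the multiplicities of the other bundles. Being a chain is a Presburger condition on these data. Consider the pairs $(n,N)$ for which there is a chain of length $N$ with $n\ge|x|_1+N+1$. They form a definable set in which $N$ is unbounded, so this set contains a progression $(n_0,N_0)+\mathbb N(p,q)$ with $p,q>0$. It is also closed under increasing $n$. Hence, for some $\gamma_0>0$, every large $n$ admits a chain with $N\ge\gamma_0n$.

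Apply Lemma 4.1. The bundles are nonzero and lie in one orthant, so some cell differs by at least $(N+1)/d$ between $x$ and $y$. An estimate with error at most $\gamma n$, where $\gamma=\gamma_0/(2d)$, distinguishes the two tables. This proves part 2.

For a fixed $h$, the statement that $F$ is $h$-deniable is a Presburger sentence. For a fixed template, so is the statement that all answer sets have that template. Search in parallel for an $h$ that fails and for a template that succeeds. By Theorem 3.3, Lemma 4.1 and Theorem 4.4, exactly one search terminates. □

Households can be removed from the attack if ordinary linear queries are also published.

COROLLARY 4.5. *Let $F$ be Presburger and not polyhedral. One can add an attribute with finitely many values, and publish finitely many linear queries on the refined table together with $F$, so that the amplification is linear in $n$ already for $h=1$. If $F$ is polyhedral, every such combined release is safe.*

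PROOF. Split each bundle of a chain into unit moves, each made by one person who is present or absent. Label this person by the bundle vector, a position within the bundle, and a flag marking $w_0$. Give the known people a separate label.

For any two positions with the same vector and flag, publish the difference of the two label counts if both moves are additions or both are deletions. Otherwise publish their sum. These queries depend only on $d$ and $h$. They keep their values exactly when all positions with the same vector and flag have made equally many moves.

A set of unit moves that preserves them therefore acts like a set of whole bundles. So the unit moves, with one move of $w_0$ as Bob's, form a chain of length at least $N$ on at most $hn$ records. Lemma 4.1 applies. The last assertion follows from the closure properties in Section 2.1 and Theorem 3.3. □

## 5. ARBITRARY TESTS

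Many published decisions, such as the outcome of a significance test, are not given by Presburger formulas. In this section we assume no definability. We begin with a constraint on all safe releases.

PROPOSITION 5.1. *For every safe release there is a finite family $\mathcal L$ such that every point of $P(\Omega)$ is within $O(1)$ of $\Omega$, uniformly over all answer sets.*

PROOF. Let $K=\sup_nK_F(n,1)$. Take a box $B$, an edge of $\operatorname{conv}(\Omega\cap B)$, and consecutive points $x,y$ of $\Omega$ on this edge. Let $\theta$ be a real linear function whose maximum on this polytope is attained exactly on the edge.

Use known people for the coordinatewise minimum of $x$ and $y$. In cell $j$, add $|x_j-y_j|$ people, each present independently with odds $e^{\lambda\theta(e_j)}$. The possible tables fill the box spanned by $x$ and $y$, and a database has probability proportional to $e^{\lambda\theta(T)}$.

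As $\lambda\to\infty$, the posterior given $\Omega$ tends to the uniform distribution on the two databases with tables $x$ and $y$. These differ in all $|x-y|_1$ uncertain records. Let Bob be one of them. The algorithm in Lemma 4.1 shows that $|x-y|_1\le K$.

Only finitely many edge directions therefore occur, and all are rational. The direction space of every face is spanned by edges. So all these polytopes are $\mathcal L$-polyhedra for one finite $\mathcal L$. The release is deniable by Lemma 4.1, and Lemma 4.3(b) applies. □

EXAMPLE 5.1. *Suppose only the apportionment of a fixed number of seats is published. Webster's method compares rational multiples of the populations, and with fixed tie-breaking it is polyhedral. The Huntington–Hill method is not safe. With two states and four seats, the first state receives three seats when $x_1>\sqrt3\,x_2$. This irrational cone is not within bounded distance of any rational polyhedron.*

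Write $F^{(2)}(x,x')=(F(x),F(x'))$, a release on $2d$ cells. It describes answering the same query on two tables to which the same households may contribute, for example in consecutive years.

THEOREM 5.2. *Let $F$ be any function on $\mathbb N^d$ with finitely many values. Then $F^{(2)}$ is safe if and only if $F$ is polyhedral.*

PROOF. If $F$ is polyhedral, then so is $F^{(2)}$, and Theorem 3.3 applies.

Suppose $F^{(2)}$ is safe. Safety is preserved when an affine map with nonnegative integer coefficients is substituted into a release: the linear part multiplies $h$ by a constant, and the constant part is supplied by known records. In particular $F$ is safe. By Theorem 2.1, it suffices to show that $F$ is Presburger. We use induction on $d$, the case $d=0$ being trivial. Let $F$ have $q$ values.

*Each line is almost periodic.* Let $f(s)=F(x+se_j)$ for $s\in\mathbb N$, and put
$$S_{t,a,b}=\{s:\ f(s)=a,\ f(s+t)=b\}.$$
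Apply deniability of $F^{(2)}$ with bundles $(e_j,e_j)$. It shows that consecutive elements of $S_{t,a,b}$ differ by at most an integer $C$ that is independent of $x,j,t,a,b$.

Let $L=q^C$ and $M=L!$. Mark the least and greatest elements, where they exist, of every $S_{t,a,b}$ with $1\le t\le L$. For all but $O(1)$ values of $s$, the interval $J=[s,s+M+L+C]$ contains no mark.

Fix such an $s$. Two of the length-$C$ words of $f$ starting at $s,\dots,s+L$ coincide, at some distance $t$ with $1\le t\le L$. So for $a\ne b$, the set $S_{t,a,b}$ misses $C$ consecutive integers of $J$. If it met $J$, it would have elements on both sides of $J$, since $J$ has no mark. It would then have a gap larger than $C$. Hence $f(u)=f(u+t)$ for all $u\in J$, and so $f(s)=f(s+M)$.

*The exceptions lie on hyperplanes.* Fix $j$ and $a\ne b$, and suppose that
$$\Omega=\{x:\ F(x)=a,\ F(x+Me_j)=b\}$$
is nonempty. It is an answer set of the safe release $x\mapsto F^{(2)}(x,x+Me_j)$. It meets each line in direction $e_j$ in $O(1)$ points, so it has $O(R^{d-1})$ points in any ball of radius $R\ge1$.

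By Proposition 5.1, $P(\Omega)$ cannot then contain arbitrarily large balls. By Lemma 3.1, some nonzero form takes finitely many values on $\Omega$. Consequently there is a finite family of rational hyperplanes outside which $F(x)=F(x+Me_j)$ for all $j$. Add the coordinate hyperplanes to this family.

*Definability.* Let $U$ be the set of tables at distance greater than $dM$ from all these hyperplanes. Take $x,y\in U$ that are congruent modulo $M$ and lie on the same side of each hyperplane. They are joined by a path with steps $\pm Me_j$ that stays within $dM$ of the segment $[x,y]$. This path lies in $\mathbb N^d$ and avoids the hyperplanes, so $F(x)=F(y)$. Thus the restriction of $F$ to $U$ is Presburger.

The other tables lie in finitely many rational hyperplanes. They are therefore covered by finitely many linear sets $x_0+\mathbb Nv_1+\dots+\mathbb Nv_r$ with $r<d$. For each of these, the function $G(c)=F(x_0+\sum c_iv_i)$ has finitely many values and $G^{(2)}$ is safe. By induction $G$ is Presburger, and hence so is $F$. □

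## 6. RELATED WORK

Dwork and Naor [7] showed that suitably designed side information can turn a useful release into a disclosure. Kifer and Machanavajjhala [15] recast this as a no-free-lunch theorem. They also gave an attack based on exact counts, whose strength grows with the number of cells. In Theorem 2.1 the cells and the query are fixed, the prior is independent, and the side information is the curator's own answer.

The Pufferfish framework [16] supplies the semantics of Definition 1.2. For count constraints, [16] showed that a neighbor-based definition is necessary for these semantics, and sufficient in the case of a single histogram. He, Machanavajjhala and Ding [12] proved the corresponding necessity for Blowfish privacy and conjectured sufficiency. Subspace differential privacy [9] and semi-differential privacy [4] adapt the privacy definition to invariants. The semi-adjacency parameter of Cho and Awan [4] measures the distance to a consistent database with a prescribed record. It is related to Definition 4.1, which additionally restricts the changes available to the other records. These works do not classify releases by their amplification.

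Song, Wang and Chaudhuri [20] obtained Pufferfish guarantees from bounded couplings. Ghosh and Kleinberg [10] and Bai et al. [1] translate differential privacy into inferential guarantees through measures of influence in the prior. Theorem 3.3 bounds the relevant coupling distance for all independent priors at once. For independent bits conditioned on their sum, such a coupling is the classical stochastic covering property [8, 19].

Several of our tools are borrowed. Conditioning two independent copies on their unordered pairs is a standard device, called folding in [21]. Coupling one form at a time follows Knothe [17]. Rounding a conforming decomposition is the proximity argument of Cook et al. [5]. Deniability resembles the exchange axiom of jump systems [3], and the induction in Theorem 5.2 is in the spirit of Muchnik's definability criterion [18]. The closest structural analogue of Theorem 4.4 that we know is the characterization of essentially convex real relations by Bodirsky, Jonsson and von Oertzen [2], which underlies a complexity dichotomy for constraint satisfaction.

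## 7. CONCLUSIONS

For a fixed set of cells and independent households of bounded size, we determined which Presburger queries can be answered exactly without unbounded damage to later differentially private releases. Polyhedral queries cost a constant factor. Every other such query costs a factor linear in the database size, for some household size and a worst-case prior. The same polyhedral form characterizes the arbitrary finite-valued queries that are safe to answer on two tables. It remains open to determine the possible growth rates for a fixed household size, and to classify releases when only likely answers must be protected.
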